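# A Short Derivation of the Implicit Isometric Embedding of VAE from Gibbs' Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) assigns a posterior mean and variance to every input. Nakagawa, Kato and Suzuki showed that, at the optimum and for small $\beta$, rescaling each latent axis by its posterior standard deviation makes the decoder isometric. Their derivation first reduces the objective to a matrix expression and then optimizes that expression. This paper gives a proof that needs neither stage. The inequality $e^{-w}\ge 1-w$ forces a single log density ratio to vanish at the optimum. To leading order this quantity is a quadratic polynomial in the encoder noise, and the vanishing of its quadratic coefficients is the isometry. The argument takes a few lines for the original statement, and it also applies directly to the unapproximated objective.

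## 1 Introduction

The variational autoencoder (Kingma & Welling, 2014) and its weighted form, $\beta$-VAE (Higgins et al., 2017), are trained with no geometric constraint on the decoder. Several studies explain why a regular geometry appears nonetheless. Rolínek et al. (2019) obtained an orthogonal Jacobian by optimizing a linearized loss over variances and rotations. Kumar & Poole (2020) related the posterior covariance to the Jacobian by differentiating a second-order expansion of the objective.

Nakagawa et al. (2021) gave the quantitative statement considered here. Their main result, Theorem 2 of that paper, says that the scaling $\mathrm dy_j/\mathrm d\mu_j=\sqrt{\beta/2}/\sigma_j$ turns an optimal VAE into an isometric embedding. Their proof rests on three approximation lemmas and a cofactor calculation. One lemma assumes that the encoded data follow the prior, and another is proved for a one-dimensional linear model only.

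Later, Reizinger et al. (2022) derived a rigorous small-noise limit of the objective, but they first have to prove that the encoder inverts the decoder. The shortest derivation from the full objective that we know is that of Sorrenson et al. (2025). It still needs a Laplace approximation, the matrix formula for a Gaussian divergence, and two optimizations.

These arguments average over the encoder noise first, which leaves a matrix problem to solve. We examine the loss before averaging, where the isometry can be read off directly.

1. We write the excess loss in terms of one scalar random variable, and obtain the theorem of Nakagawa et al. in its original form (Theorem 1).

2. We apply the same argument to the actual objective (Theorem 2). The proof uses:

   (a) no determinant identity, matrix derivative, or matrix inequality;

   (b) no inverse of the decoder and no approximation of the true posterior;

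   (c) no assumption that the encoded data follow the prior, or that the posterior mean reconstructs the input.

3. As supplements, we show that minimizing the average loss leads to the minimum condition, and we recover the two assumptions in (c) as consequences. Theorems 1 and 2 do not depend on these supplements.

## 2 Variational autoencoder and its loss metric

The data lie on a $d$-dimensional $C^1$ submanifold $M\subset\mathbb R^m$. The encoder consists of measurable maps $\mu=\mu(x)\in\mathbb R^n$ and $\sigma=\sigma(x)\in(0,\infty)^n$. The decoder $g$ is a differentiable map from $\mathbb R^n$ into a convex open set $\Omega\supset M$. With noise $\epsilon\sim\mathcal N(0,I_n)$ independent of $x$, put

$$z_j=\mu_j+\sigma_j\epsilon_j,\qquad \hat x=g(z),\qquad \breve x=g(\mu).$$

Let $q(z|x)$ be the density of $z$ given $x$, and let $\varphi$ be the standard Gaussian prior. The $\beta$-VAE objective at $x$ is

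$$L_x=E_\epsilon\Big[D(x,\hat x)+\beta\log\frac{q(z|x)}{\varphi(z)}\Big].\tag{1}$$

The loss $D$ is continuous on $M\times\Omega$ and has a continuous positive definite metric tensor $G_x$. Write $|v|_x^2={}^tv\,G_xv$. We assume that, uniformly for $x$ in each compact $K\subset M$,

$$D(x,x+v)=(1+o(1))\,|v|_x^2\quad(v\to0),\qquad D(x,\hat x)\ge c_K\min(1,|\hat x-x|^2),\tag{2}$$

where $c_K>0$. The second condition says that the loss is small only for a good reconstruction. Square error satisfies Eq. 2. So does binary cross-entropy on $(0,1)^m$, after its value at $\hat x=x$ is subtracted.

The symbol $\mathrm dx$ denotes the volume induced on $M$ by $G_x$, and $p(x)$ is the data density for this volume. We consider only points with $0<p(x)<\infty$, and $E$ averages over both $x\sim p$ and $\epsilon$. As $\beta\to0$, the symbol $o_P(1)$ means convergence to zero in probability, and $O_P(1)$ means boundedness in probability. The encoder and decoder may depend on $\beta$.

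## 3 Implicit isometric embedding

Let $x_{\mu_j}=\partial_jg(\mu)$ be the $j$-th column of the decoder Jacobian. Under the scaling $\mathrm dy_j/\mathrm d\mu_j=\sqrt{\beta/2}/\sigma_j$, this column becomes

$$x_{y_j}=\sqrt{2/\beta}\;\sigma_j\,x_{\mu_j},\tag{3}$$

and the posterior variance becomes $\beta/2$ in every direction. Following Nakagawa et al., we call $y$ an *implicit isometric embedding* when

$${}^tx_{y_j}G_x\,x_{y_k}=\delta_{jk}.\tag{4}$$

As in their theorem, this is a condition on the tangent vectors at each input. They assert it for the *meaningful* dimensions, those with $\sigma_j^2\ll1$.

Their theorem is stated at the minimum of an approximate objective, which is Eq. 1 for the following *local model* with $d=n$:

- The decoder is affine, with $\breve x=x$ and linearly independent columns $x_{\mu_j}$.
- The loss is $|\hat x-x|_x^2$.
- The prior density $\varphi$ is replaced by the constant $p(x)V$, where $V$ is the $G_x$-volume of the parallelepiped spanned by the columns.

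For this model Eq. 1 reads

$$\tilde L_x=\sum_j\sigma_j^2|x_{\mu_j}|_x^2-\beta\log\Big(p(x)V\prod_j\sigma_j\Big)-\frac{n\beta}2\log2\pi e.\tag{5}$$

When $m=n$, the product $p(x)V$ is the Lebesgue density of the data times the absolute Jacobian determinant, so Eq. 5 is exactly their Eq. 13. We allow any $m\ge n$.

## 4 Isometry of VAE as the equality case of Gibbs' inequality

This section first rewrites the objective through one scalar. It then derives the isometry, for the local model and for the actual objective. The supplements come last.

### 4.1 Rewriting the objective as a log density ratio

Define

$$\kappa_\beta(x,\hat x)=(\pi\beta)^{-d/2}e^{-D(x,\hat x)/\beta},\qquad W=\log\frac{p(x)\,q(z|x)}{\varphi(z)\,\kappa_\beta(x,\hat x)}.$$

Thus $W$ compares two ways of producing the pair $(x,z)$: encoding a data point, and decoding a prior sample. Also put

$$L_x^*=-\beta\log p(x)-\frac{d\beta}2\log\pi\beta,\qquad \psi(w)=e^{-w}-1+w.$$

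The function $\psi$ is convex, vanishes at $0$, and is positive elsewhere.

**Lemma 1. Excess loss:**
For the actual objective and for the local model,

$$\frac{L_x-L_x^*}{\beta}=E_\epsilon W=E_\epsilon\psi(W)+1-E_\epsilon e^{-W},\tag{6}$$

$$E_\epsilon e^{-W}=\frac1{p(x)}\int\kappa_\beta(x,g(z))\,\varphi(z)\,\mathrm dz,\tag{7}$$

$$2W=\frac2\beta D(x,\hat x)-|\epsilon|^2-2\log\varphi(z)+c_x,\tag{8}$$

where $c_x=2\log p(x)+d\log\pi\beta-\sum_j\log2\pi\sigma_j^2$ does not depend on $\epsilon$.

**Proof:** Eq. 6 follows from Eq. 1 and the definitions. In Eq. 7, the density $q(z|x)$ cancels. For Eq. 8, substitute $2\log q(z|x)=-|\epsilon|^2-\sum_j\log2\pi\sigma_j^2$. ∎

### 4.2 Derivation of the isometry

We begin with the statement of Nakagawa et al., together with its converse.

**Theorem 1. Isometry at the minimum of the approximate objective:**
The minimum of Eq. 5 over the columns $x_{\mu_j}$ and the deviations $\sigma_j$ is $L_x^*$. It is attained exactly when Eq. 4 holds.

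**Proof:** The decoder maps $\mathbb R^n$ onto an $n$-plane through $x$, with volume element $V\mathrm dz$. On this plane $\kappa_\beta(x,\cdot)$ is a Gaussian probability density, so Eq. 7 gives $E_\epsilon e^{-W}=1$. By Eq. 6,

$$\tilde L_x-L_x^*=\beta\,E_\epsilon\psi(W)\ge0.$$

Equality means $W\equiv0$. Since $E_\epsilon e^{-W}=1$, this is the same as $W$ being constant. By Eq. 8, $W$ is constant exactly when $\big|\sum_j\epsilon_jx_{y_j}\big|_x^2=|\epsilon|^2$ for all $\epsilon$, which is Eq. 4. ∎

**Remark 1:** Eq. 5 has no other stationary points. Adding $t\,x_{\mu_k}$ to $x_{\mu_j}$ multiplies $V$ by $1+t\delta_{jk}$ for small $t$, so the derivative of $\tilde L_x$ at $t=0$ is $2\sigma_j^2\,{}^tx_{\mu_j}G_xx_{\mu_k}-\beta\delta_{jk}$. This is the cofactor calculation of Nakagawa et al. in directional form. It becomes available only after Eq. 1 has been reduced to Eq. 5, and that reduction is the long part of their derivation.

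Our argument needs no such reduction. For the actual objective, we integrate the Gaussian kernel over its first argument instead of its second.

**Lemma 2. Mass of the kernel:**
For every compact $K\subset M$, as $\beta\to0$,

$$\sup_{\hat x\in\Omega}\int_K\kappa_\beta(x,\hat x)\,\mathrm dx\le1+o(1).$$

**Proof:** Let $\hat x$ vary along any sequence as $\beta\to0$. By Eq. 2, the points of $K$ farther than any fixed positive distance from $\hat x$ contribute $o(1)$. Passing to a subsequence, we may therefore assume that $\hat x\to x_0\in K$, and integrate over a small neighborhood of $x_0$ only.

Let $\Pi$ be the $G_{x_0}$-orthogonal projection onto the tangent space at $x_0$, identified with Euclidean $\mathbb R^d$, and fix $\eta\in(0,1)$. On a small enough neighborhood, $t=\Pi x$ is a coordinate on $M$ with $\mathrm dx\le(1+\eta)\,\mathrm dt$, and Eq. 2 gives $D(x,\hat x)\ge(1-\eta)|t-\Pi\hat x|^2$. The resulting Gaussian integral is at most $(1+\eta)(1-\eta)^{-d/2}$. Let $\eta\to0$. ∎

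**Theorem 2. Isometry for the actual objective:**
Let $\beta\to0$ along any family of encoders and decoders satisfying

- **(M)** the minimum condition $L_x\le L_x^*+o_P(\beta)$;
- **(S)** the smoothness condition $\hat x=\breve x+\sum_j\sigma_j\epsilon_j\,x_{\mu_j}+o_P(\sqrt\beta)$.

Then, for all $j$ and $k$,

$${}^tx_{y_j}G_x\,x_{y_k}=(1-\sigma_j^2)\,\delta_{jk}+o_P(1).\tag{9}$$

In particular, Eq. 4 holds in the limit on the meaningful dimensions, where $\sigma_j=o_P(1)$.

**Proof:** *First, $W$ tends to zero.* Fix $\eta>0$ and a compact $K$ with $\Pr(x\notin K)\le\eta$. Eq. 7 and Lemma 2 give

$$E[1_Ke^{-W}]\le\int\varphi(z)\int_K\kappa_\beta(x,g(z))\,\mathrm dx\,\mathrm dz\le1+o(1).\tag{10}$$

Let $B=\{x\in K: L_x-L_x^*\le\eta\beta\}$. By (M), $\Pr(B)\ge1-\eta-o(1)$. Integrating Eq. 6 over $B$ yields

$$E[1_B\,\psi(W)]\le\eta+1-\Pr(B)+o(1)\le2\eta+o(1).$$

Here $\eta$ is arbitrary, and $\psi$ is bounded away from zero outside each neighborhood of $0$. Hence $W=o_P(1)$.

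*Second, $W$ is nearly a polynomial.* Since $e^{D/(2\beta)}\kappa_\beta=2^{d/2}\kappa_{2\beta}$, the calculation in Eq. 10 also gives

$$E[1_Ke^{D/(2\beta)-W}]\le2^{d/2}+o(1).\tag{11}$$

By Markov's inequality, $D/\beta=O_P(1)$, so $\hat x-x=O_P(\sqrt\beta)$ by Eq. 2. Put $b=\sqrt{2/\beta}\,(\breve x-x)$. Substituting Eq. 2 and (S) into Eq. 8 gives $2W=P_x(\epsilon)+o_P(1)$, where

$$P_x(\epsilon)=\Big|b+\sum_j\epsilon_jx_{y_j}\Big|_x^2-|\epsilon|^2+\sum_j(\mu_j+\sigma_j\epsilon_j)^2+n\log2\pi+c_x.\tag{12}$$

Thus $P_x(\epsilon)=o_P(1)$.

*Lastly, compare coefficients.* For a polynomial $P$ of degree at most two, let $\|P\|$ be its largest absolute coefficient. Fix $r>0$. The function $P\mapsto E_\epsilon\min(1,|P(\epsilon)|)$ is continuous and positive on the compact set $\|P\|=r$, so it is at least some $a_r>0$ there. By scaling, the same bound holds whenever $\|P\|\ge r$. Since $\epsilon$ is independent of $x$,

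$$a_r\Pr(\|P_x\|\ge r)\le E\min(1,|P_x(\epsilon)|)\to0.$$

Every coefficient of $P_x$ is therefore $o_P(1)$. The quadratic part of Eq. 12 has the symmetric matrix ${}^tx_{y_j}G_xx_{y_k}-(1-\sigma_j^2)\delta_{jk}$, which proves Eq. 9. ∎

**Remark 2:** Both hypotheses make premises of Nakagawa et al. precise. Condition (M) says that the minimum value in Theorem 1 is reached, which they take for granted. Proposition 1 below derives it from minimization of the average loss.

Condition (S) is the first-order expansion assumed in their Appendix A.1. It holds, for example, if $\sigma=O_P(\sqrt\beta)$ and the second derivatives of $g$ are uniformly $o(\beta^{-1/2})$. Some such hypothesis is necessary, because a ripple of tiny amplitude and very high frequency changes the Jacobian while hardly changing the loss.

**Remark 3:** For $j=k$, Eq. 9 reads $\sigma_j^2\,(1+2|x_{\mu_j}|_x^2/\beta)=1+o_P(1)$. A dimension is therefore meaningful exactly when $\beta$ is negligible compared with $|x_{\mu_j}|_x^2$. A collapsed dimension, with $\sigma_j\to1$, has $|x_{y_j}|_x\to0$.

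**Remark 4:** The Gaussian form of the prior enters only in Eq. 12. For any positive prior density with $\log\varphi(z)=\log\varphi(\mu)+o_P(1)$, the prior contributes only a constant to $P_x$. The same proof then gives Eq. 4 up to $o_P(1)$.

### 4.3 Supplements on the optimum and the data density

**Proposition 1. Minimization leads to the minimum condition:**
Suppose that $n\ge d$ and that $p$ is bounded, compactly supported, and continuous almost everywhere. The infimum of $EL_x$ over all encoders and decoders is $EL_x^*+o(\beta)$. Every family within $o(\beta)$ of this infimum satisfies (M), and some such family also satisfies (S).

**Proof:** Take $K$ to be the support of $p$. Eq. 6, Eq. 10 and Jensen's inequality give, uniformly over all models,

$$E\Big[\frac{L_x-L_x^*}\beta\Big]\ge E\,\psi\Big(\frac{L_x-L_x^*}\beta\Big)-o(1)\ge-o(1).$$

Appendix A constructs a family that satisfies (S) and makes the left side at most $o(1)$. This identifies the infimum. For any family within $o(\beta)$ of it, the expectation of $\psi$ tends to zero, which implies (M). ∎

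The next statement recovers the two facts that the original derivation needs in advance.

**Proposition 2. Reconstruction and probability estimation:**
In Theorem 2, suppose that $n=d$ and $\sigma=o_P(1)$. Then

$$|\breve x-x|_x^2=o_P(\beta),\qquad p(x)=(1+o_P(1))\,(2/\beta)^{n/2}\,\varphi(\mu)\prod_j\sigma_j.$$

**Proof:** The right side of Eq. 10 stays bounded if we insert the factor $e^{|z|^2/4}$. Hence $z$ and $\mu$ are $O_P(1)$, and $|z|^2=|\mu|^2+o_P(1)$. From $P_x(\epsilon)-P_x(0)=o_P(1)$ we then get

$$\frac{D}{2\beta}-W=\frac{|b|_x^2+|\epsilon|^2}4+o_P(1).$$

Put $h=\min(1,|b|_x^2)/4$. Since $Ee^{|\epsilon|^2/4}=2^{n/2}$, dominated convergence and Eq. 11 give $E[1_Ke^h]\le1+o(1)$. Thus $E[1_Kh]\le\Pr(x\notin K)+o(1)$ for every compact $K$, so $b=o_P(1)$. The density formula now follows from $P_x(0)=|b|_x^2-2\log\varphi(\mu)+c_x=o_P(1)$. ∎

## 5 Relation with earlier derivations

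The isometry, its scale factor, the value $L_x^*$ and the density formula are due to Nakagawa et al. (2021). Theorem 1 contains their Lemmas 4 and 5 and their Theorem 2. Our Theorem 2 reaches the conclusion without their Lemmas 1–3 or their Theorem 1.

The closest argument is that of Sorrenson et al. (2025, Theorem 1), for square error and an injective decoder. They start from the divergence between the two joint distributions of $(x,z)$, whose integrand is $W$ up to normalization. They then locate the posterior mode, replace the posterior by a Gaussian, evaluate a trace and a log-determinant, optimize the variances, and minimize over a correlation matrix. We share their starting point, but a comparison of coefficients in the integrand replaces those five steps.

The factor $1-\sigma_j^2$ in Eq. 9 is not new. It corresponds to Eq. 11 of Kumar & Poole (2020), derived there for an approximate objective. Allen (2024) uses Price's theorem for an exact version averaged over the posterior. That version contains a decoder Hessian term, and separating it from the Jacobian term takes a further assumption. Rolínek et al. (2019) and Reizinger et al. (2022) both arrive at orthogonality through the equality case of Hadamard's inequality, which our proof does not use.

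The treatment of $W$ is classical in information theory. The inequality $\psi\ge0$ is the usual proof of Gibbs' inequality, and $EL_x^*$ is the Lagrangian form of the lower bound of Shannon (1959). Linder & Zamir (1999) found the corresponding rate-distortion asymptotics for locally quadratic losses. For an optimal channel, information density plus weighted distortion depends on the input alone (Csiszár, 1974; see Kostina & Verdú, 2012). The first step of Theorem 2 is an approximate form of this fact. What we add is that, for a Gaussian encoder, this fact already contains the isometry.

Dai & Wipf (2019) approach the optimal value with full-covariance encoders. Appendix A does so with diagonal ones, by applying the companding idea of high-resolution quantization (Linder et al., 1999) on small pieces of the manifold. In general the decoder has to change with $\beta$, since some manifolds have no orthogonal coordinates even locally (Gauduchon & Moroianu, 2020).

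## 6 Conclusion

The implicit isometry of VAE is an equality case of Gibbs' inequality. At the optimum the log density ratio $W$ vanishes, and its quadratic part in the encoder noise is the defect from isometry. This proves the theorem of Nakagawa et al. for their approximate objective and, under their smoothness premise, for the actual objective as $\beta\to0$.

## A Construction for Proposition 1: Attaining the lower bound

We may assume $n=d$. Surplus coordinates can be given $\mu_j=0$ and $\sigma_j=1$ and ignored by the decoder, at no cost. Fix $\eta>0$, and let $K$ be the support of $p$.

**Covering the data by cubes:**
The inverses of the projections in Lemma 2 are $C^1$ charts that distort lengths and volumes as little as we wish. Cover $K$ by finitely many closed coordinate balls in such charts, and assign each point to the first ball containing it. In each chart, the assigned part of $p$ is bounded, compactly supported, and continuous almost everywhere. It is therefore Riemann integrable.

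Take upper Riemann sums on fine cubic grids, discard the cubes of height zero, and enlarge each remaining closed cube slightly to an open one. This gives finitely many open cubes $C_i\subset\mathbb R^d$, charts $f_i:C_i\to M$, and heights $h_i>0$ such that

$$|\partial_jf_i(t)|_{f_i(t)}^2\le1+\eta,\qquad \sum_ih_i|C_i|\le1+\eta.$$

Every $x$ with $p(x)>0$ equals $f_i(t)$ for some $i$ with $p(x)\le h_i$ and some $t$ in the unenlarged cube. For each $x$, choose the first such $i$.

**Encoder and decoder:**
Put $w_i=h_i|C_i|/\sum_lh_l|C_l|$. Cut $\mathbb R^d$ along its first coordinate into open slabs $S_i$ of prior mass $w_i$. Map $S_i$ onto $C_i$ by $T_i(z)=(T_{i1}(z_1),\dots,T_{id}(z_d))$, where each $T_{ij}$ is an increasing affine function of the standard normal distribution function. Then

$$\prod_jT_{ij}'(z_j)=\varphi(z)\,|C_i|/w_i.$$

Encode $x=f_i(t)$ by

$$\mu=T_i^{-1}(t),\qquad \sigma_j=\sqrt{\beta/2}\,/\,T_{ij}'(\mu_j).$$

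The means stay in compact subsets of the slabs, so $\sigma=O(\sqrt\beta)$ uniformly. Choose smooth cutoffs $0\le\chi_i\le1$, compactly supported in $S_i$ and equal to $1$ near those subsets. For a fixed $x_0\in K$, set

$$g=x_0+\sum_i\chi_i\,(f_i\circ T_i-x_0).$$

This decoder is $C^1$ and Lipschitz, takes values in a compact subset of $\Omega$, and does not depend on $\beta$. It satisfies (S), with $\breve x=x$ and $x_{y_j}=\partial_jf_i(t)$.

**Value of the objective:**
By Eq. 2 and compactness, $D(x,\hat x)/\beta$ is at most a constant times $|\epsilon|^2$. Dominated convergence gives

$$E[D/\beta]\to\frac12E\sum_j|x_{y_j}|_x^2\le\frac d2(1+\eta).$$

For the divergence term, the construction gives

$$\varphi(\mu)\prod_j\sigma_j=(\beta/2)^{d/2}\frac{w_i}{|C_i|}\ge(\beta/2)^{d/2}\frac{p(x)}{1+\eta}.$$

Consequently,

$$\begin{aligned}E_\epsilon\log\frac{q(z|x)}{\varphi(z)}&=-\log\Big(\varphi(\mu)\prod_j\sigma_j\Big)-\frac d2\log2\pi e+\frac{|\sigma|^2}2\\&\le\frac{L_x^*}\beta-\frac d2+\eta+O(\beta).\end{aligned}$$

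Adding the two terms gives $\limsup_{\beta\to0}E[L_x-L_x^*]/\beta\le(1+d/2)\,\eta$. Finally, let $\eta$ decrease to zero slowly enough as $\beta\to0$ that the error terms above and in (S) still vanish. The resulting family satisfies (S) and $EL_x\le EL_x^*+o(\beta)$. ∎
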